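# Detection of Interactions among Functional Covariates with Gaussian Fluctuations and Arbitrary Baselines: A Polynomial Rate Takes Exactly Three Visits

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Lipschitz regression function of functional covariates cannot in general be estimated faster than a logarithmic rate. We show that in a nonparametric concurrent regression model its interaction effects can nevertheless be detected at a polynomial rate. Each of $n$ subjects is seen at a fixed number $m$ of uniformly random times. The $q$ covariate curves equal an arbitrary subject baseline plus a stationary, separable Gaussian fluctuation with non-collinear components. The regression function is bounded, Lipschitz in the curves and sufficiently smooth in time. For $m\ge3$, an interaction of $k$ covariates is detected at the rate $n^{-1/(4+4k+2k/a+1/H)}$, where $a$ is the eigenvalue decay exponent and $H$ is the temporal Hölder index of the fluctuation. The test statistic uses these two exponents but not the baseline law, the covariance operator or the temporal correlation. The rate is minimax optimal up to constants when $2\le k<q$. For $m=2$, no test of an interaction attains any polynomial rate uniformly over baselines.

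**Keywords:** concurrent regression; functional covariate; interaction effect; minimax testing; model selection

## 1. Introduction

Many longitudinal studies record several curves and a scalar outcome at each visit. In the stroke rehabilitation study analyzed by Pan, Wang and Wu [1], the curves describe three arm movements, the outcome is a clinical score, and each patient has at most seven visits. The scientific question is whether the movements act on the score separately or interact. The data are described by the nonparametric concurrent regression model

$$y_{il}=f\big(t_{il},x_i(t_{il},\cdot)\big)+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,m,\tag{1}$$

where $x_i(t,\cdot)$ is a vector of $q$ curves.

Pan et al. place $f$ in a tensor product of a Sobolev space and Gaussian kernel spaces. They select components with the penalty of Lin and Zhang [2], and their theory concerns consistency of the prediction risk. It leaves open whether interactions are detected, how weak a detectable interaction can be, and what the repeated visits contribute.

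For scalar covariates, tests of interaction are well developed [3]. Cho and Liu [4] recently obtained tests of individual ANOVA effects that are rate optimal up to logarithms, for independent uniform covariates and tensor product Sobolev spaces. For functional covariates, interactions are usually given a special form, such as a bilinear one [5] or the analytic form implied by Gaussian kernels [1]. Without such a form, a typical curve has no close neighbor in the sample, and regression rates are slower than every power of $n$ [6]. To our knowledge, no polynomial detection rate has been established over a full Lipschitz class of functions of infinite-dimensional covariates.

This paper obtains such a rate from the repeated visits. We assume uniformly random visit times, covariates that fluctuate around an arbitrary baseline as a stationary, separable, non-collinear Gaussian process, and an $f$ that is bounded, Lipschitz in the curves and smooth in time. Under these conditions we prove the following.

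- Three visits suffice to detect an interaction of $k$ covariates at the rate $n^{-1/(4+4k+2k/a+1/H)}$. Here $a$ and $H$ are known regularity exponents of the fluctuation, whose law is otherwise unknown.
- When $2\le k<q$, this rate cannot be improved with any fixed number of visits, even if the covariate law is known.
- Two visits give no polynomial rate uniformly over baselines.
- Estimation of $f$ is no faster than logarithmic for every fixed number of visits.

The closest earlier idea is that of Bshouty et al. [7], who use correlated pairs of inputs from a known random walk on the Boolean cube to measure the Fourier weight of sets containing given coordinates. Our measure of interaction is a version of the superset importance of [8,9], and its bound by mixed derivatives follows [10]. We also use Wick ordering [11], the recovery of one factor of a separable covariance from a single observation (compare [12]), and moment matching [13].

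Section 2 states the model, Section 3 constructs the test, and Section 4 gives the theorems. Section 5 concludes. The proofs are in the appendices.

## 2. Nonparametric Concurrent Regression Model

Let $\mathcal X=(L^2[0,1])^q$, and let $\Pi_j$ be the orthogonal projection onto its $j$th factor. We write $x_i(t)$ for $x_i(t,\cdot)$. As in multilevel models for longitudinal curves [14], we separate a subject baseline from a fluctuation:

$$x_i(t)=Z_i+G_i(t).\tag{2}$$

Only the triples $(t_{il},x_i(t_{il}),y_{il})$ are observed. Fix $a>1$, $H\in(0,1]$, $\kappa\in(0,1]$, $M\ge3$ and an integer $p\ge2$. Let $\mathcal W^p$ be the Sobolev space on $[0,1]$ with squared norm $\sum_{s=0}^p\int (g^{(s)})^2$. Dropping the subject index, we impose four conditions.

**(C1)** Subjects are i.i.d. The times $t_1,\dots,t_m$ are i.i.d. uniform on $[0,1]$ and independent of $Z$. The process $G$ is independent of the collection of times, baseline and errors. Given the times, each error has mean zero and fourth moment at most $M$.

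**(C2)** $G$ is centered Gaussian with $\operatorname{Cov}(G(t),G(t'))=r(t-t')C$, where $M^{-1}|h|^{2H}\le1-r(h)\le M|h|^{2H}$ for $|h|\le1$.

**(C3)** The operator $C$ is injective, its $l$th eigenvalue is at most $Ml^{-a}$, and $C\ge\kappa\sum_jC_j$, where $C_j=\Pi_jC\Pi_j$.

**(C4)** For all $x,x'\in\mathcal X$, $\|f(\cdot,x)\|_{\mathcal W^p}\le M$ and $\|f(\cdot,x)-f(\cdot,x')\|_{\mathcal W^p}\le M\|x-x'\|$.

The law of $Z$ is unrestricted. The errors may be correlated across visits and may depend on $Z$. Condition (C2) holds for $r(h)=\exp(-|h|^{2H})$, and (C3) allows correlated but not collinear fluctuations. Every ball of the tensor product space in [1] satisfies (C4) with $p=2$ and some $M$, because the feature map of the kernel $\prod_j(1+e^{-\|x_j-x_j'\|^2/2})$ is bounded and Lipschitz.

To measure an interaction, take centered Gaussian elements $G^0,G^1,\dots,G^q$, independent of each other and of $Z$, with covariances $C-\kappa\sum_jC_j,\ \kappa C_1,\dots,\kappa C_q$. Their sum has the law of $G(t)$. Let $E_j$ integrate out $G^j$. For a nonempty $S\subset\{1,\dots,q\}$, define

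$$\Upsilon_S^2=\int_0^1E\Big[\Big\{\prod_{j\in S}(I-E_j)\,f(t,Z+G^0+\dots+G^q)\Big\}^2\Big]dt.\tag{3}$$

When $\kappa=1$, the $q$ fluctuations are independent. Then $\Upsilon_S^2$ is the average within-subject sum of the ANOVA variance components of all sets containing $S$.

For every $\kappa$, we have $\Upsilon_S=0$ exactly when $f$ is a sum of functions that each omit some covariate in $S$. Such sums are annihilated in (3). Conversely, $f$ is continuous and $G^1+\dots+G^q$ has full support, so $\Upsilon_S=0$ forces all mixed differences over $S$ to vanish. This gives

$$f(t,x)=\sum_{\emptyset\ne A\subset S}(-1)^{|A|+1}f\Big(t,\,x-\sum_{j\in A}\Pi_jx\Big).\tag{4}$$

Let $\Theta$ be the set of configurations satisfying (C1)–(C4). For $\Theta'\subset\Theta$, the minimax testing risk at separation $\varepsilon$ is

$$\mathcal R_{n,m}(\varepsilon;\Theta')=\inf_{\varphi}\Big\{\sup_{\Theta':\,\Upsilon_S=0}E\varphi+\sup_{\Theta':\,\Upsilon_S\ge\varepsilon}E(1-\varphi)\Big\},$$

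where $\varphi$ ranges over all tests.

## 3. Testing and Model Selection

Let $k=|S|$ and put

$$\Gamma=4+4k+\frac{2k}{a}+\frac1H,\qquad\delta=\delta_{n,k}=n^{-1/\Gamma},\qquad\tau=\delta^{1/H}.\tag{5}$$

The test uses subjects with two close visits and one distant visit. Three visits give two covariate contrasts that are free of the baseline. Gaussian integration by parts against these contrasts differentiates $f$ at either close visit while holding the other fixed. A suitably weighted product of the two responses therefore estimates a smoothed squared mixed derivative of $f$. Responses of different subjects are never compared, so no subject needs a close neighbor.

Visits are indexed in random order, as in (C1). We write $A_+$ for the positive part of a self-adjoint operator $A$.

**Algorithm 1. Interaction statistic.**

1. For every subject, compute
$$d=\tfrac12\{x(t_2)-x(t_1)\},\qquad e=\tfrac12\{x(t_1)+x(t_2)\}-x(t_3).$$
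Form a pilot group, a test group and two reference groups, disjoint and each of size $n_0=\lfloor n/4\rfloor$. Give each test subject its own partner in each reference group. Denote the partners' first contrasts by $\tilde d$ and $\tilde d'$.

2. From the pilot group, compute $\hat C=n_0^{-1}\sum d_i\otimes d_i$ and, for $j\in S$,
$$L_j=(\hat C+\delta^{2k}I)^{-1}(\Pi_j\hat C\Pi_j-\delta^2I)_+^{1/2},\qquad Q_j(x)=\langle L_j^*x,L_j^*x\rangle.$$
Extend $Q_j$ to complex arguments bilinearly, without conjugation.

3. Let $\pi x$ be the vector of the first $n_1=\lfloor n_0/8\rfloor$ coefficients of $x$ in a fixed orthonormal basis of $\mathcal X$. Define
$$[x,x']=n_1^{-1}(\pi x)^\top(\pi\hat C\pi^*)^{-1}\pi x'.$$

4. For each test subject, compute
$$V=\frac{d}{[d,d]},\quad U=\frac{2(e-[e,d]V)}{[e,e]-[d,d]},\quad\tilde V=\sqrt{\frac{[V,V]}{[\tilde d,\tilde d]}}\,\tilde d,\quad\tilde U=\sqrt{\frac{[U,U]}{[\tilde d',\tilde d']}}\,\tilde d',$$
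$$W=\operatorname{Re}\prod_{j\in S}\tfrac14\big\{Q_j(U+\mathrm i\tilde U)-Q_j(V+\mathrm i\tilde V)\big\}.$$

5. Let $I_i$ indicate that $\tau\le t_{i2}-t_{i1}\le2\tau$ and $\frac14\le|t_{i3}-t_{i1}|\le\frac34$. Return
$$T_S=-\frac1{n_0\tau}\sum_{i\in\text{test group}}I_i\,(y_{i2}-y_{i1})^2\,W_i.$$

The bracket in Step 3 estimates each subject's temporal covariances, up to a common factor. For model selection, we retain $S$ when $T_S>\delta_{n,|S|}^2\log n$.

## 4. Statistical Properties

The first theorem gives the detection rate. It is proved in Appendix B.

**Theorem 1.** *Assume (C1)–(C4), $m\ge3$ and $1\le k\le p/H$. For every $\alpha\in(0,1)$ there is a constant $K$, depending only on $(\alpha,a,H,\kappa,M,p,q)$, such that for all large $n$, uniformly over $\Theta$,*

$$P\big(T_S\ge K^{-1}\Upsilon_S^2-K\delta^2\big)\ge1-\alpha,$$

*and $P(|T_S|\le K\delta^2)\ge1-\alpha$ whenever $\Upsilon_S=0$. Consequently, rejecting when $T_S>K\delta^2$ gives $\mathcal R_{n,m}(2K\delta;\Theta)\le2\alpha$.*

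The restriction $k\le p/H$ always holds for pairwise interactions. A union bound over $S$ gives selection consistency.

**Corollary 1.** *Assume (C1)–(C4) and $m\ge3$. Among the sets with $1\le|S|\le p/H$, the rule of Section 3 retains exactly those with $\Upsilon_S>0$, with probability tending to one. The convergence is uniform over configurations in which each of these nonzero $\Upsilon_S$ is at least $\delta_{n,|S|}\log n$.*

The lower bounds hold in much smaller models. Fix any $r$ satisfying (C2). Fix $C=\sum_jC_j$, where each $C_j$ has eigenvalues $\lambda_l=(ql)^{-a}$. Let $\Theta_1\subset\Theta$ consist of the configurations with this known $r$ and $C$, with $f$ free of $t$, and with i.i.d. $N(0,1)$ errors independent of everything else. Let $\Theta_0\subset\Theta_1$ be the part where $Z=0$.

**Theorem 2.** *Let $2\le k<q$ and let $m$ be fixed. For every $\alpha\in(0,1)$ there is $c>0$ such that*

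$$\liminf_{n\to\infty}\mathcal R_{n,m}(c\delta;\Theta_0)\ge1-\alpha.$$

*Hence, if also $m\ge3$ and $k\le p/H$, the minimax separation rate over $\Theta$ is exactly $n^{-1/\Gamma}$.*

In this range, ignorance of the baseline law, of $C$ and of $r$ costs nothing in rate. The exponent is small, and Theorem 2 shows that this is unavoidable. For example, a pairwise interaction with $a=2$ and Ornstein–Uhlenbeck fluctuations has rate $n^{-1/16}$.

The last theorem shows that the third visit is necessary, and that the polynomial rate does not extend to estimation.

**Theorem 3.** *Let $2\le k\le q$.*

*(i) For every $c>0$, $\mathcal R_{n,2}(n^{-c};\Theta_1)\to1$.*

*(ii) For some $c>0$, $\mathcal R_{n,1}\big(c(\log n)^{-1-a/2};\Theta_0\big)\to1$.*

*(iii) For every fixed $m$ there is $c>0$ such that, for large $n$,*

$$\inf_{\hat f}\sup_{\Theta_0}E\|\hat f-f\|^2_{L^2(N(0,C))}\ge c(\log n)^{-2-a}.$$

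Theorems 2 and 3 are proved in Appendices C and D.

## 5. Conclusions

Under (C1)–(C4), an interaction of $k$ functional covariates, $2\le k\le p/H$, can be detected at a polynomial rate if and only if each subject has at least three visits. The exact rate is determined when $k<q$.

Several questions remain. For $k=q$ we prove the polynomial rate but not that its exponent is optimal. The two-visit bound uses widely dispersed baselines, so it does not settle the case of bounded baselines. The test relies on fully observed curves, on the separable Gaussian form of the fluctuation, and on knowledge of $a$ and $H$. Its finite-sample performance has not been studied.

## Appendix A. Gaussian Analysis and Other Standard Tools

We write $\lesssim$ and $\asymp$ for bounds with constants that do not depend on $n$ or on the configuration, and $\|\cdot\|_s$ for the $L^s$ norm of a random element.

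**Gaussian analysis** [11,15]. Let $\gamma=N(0,C)$. Write $G\sim\gamma$ as $C^{1/2}\xi$, where $\xi$ has i.i.d. standard normal coordinates, and let $\nabla$ be the gradient in $\xi$. For a scalar or Hilbert-valued $\phi\in L^2(\gamma)$, let $\phi_N$ be its Hermite component of degree $N$. Then

$$\|\nabla^s\phi_N\|_2^2=N(N-1)\cdots(N-s+1)\|\phi_N\|_2^2,\qquad E\langle\phi(G),\psi(G')\rangle=\sum_N\rho^NE\langle\phi_N,\psi_N\rangle,\tag{A1}$$

where $G,G'\sim\gamma$ are jointly Gaussian with cross-covariance $\rho C$. If $\phi$ is scalar and $L$-Lipschitz on $\mathcal X$, then for every bounded operator $B$,

$$\|B^*\nabla\phi\|\le L\|C^{1/2}B\|\quad\text{a.s.}\tag{A2}$$

If $\phi$ is Hilbert-valued and $L$-Lipschitz, then (A1) gives

$$\|\nabla\phi\|_2^2=\lim_{\rho\uparrow1}\frac{E\|\phi(G)-\phi(G')\|^2}{2(1-\rho)}\le L^2\operatorname{tr}C.\tag{A3}$$

The Poincaré inequality states that $\|\phi-E\phi\|_2\le\|\nabla\phi\|_2$. The finite $L^s$ norms are equivalent on Gaussian polynomials of bounded degree. The functions $e^{\langle u,\cdot\rangle}$, $u\in\mathcal X$, span a dense subspace of $L^4(\gamma)$. An $n'\times n''$ standard Gaussian matrix with $n'\ge4n''$ has all singular values of order $\sqrt{n'}$, except with probability exponentially small in $n'$ [16, Theorem 6.1].

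**Operators** [17,18]. Applying a 1-Lipschitz function to self-adjoint operators does not increase their Hilbert–Schmidt distance. For $A,A'\ge0$ we have $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$. If $0\le A\le c^2C$, then $A^{1/2}=C^{1/2}B$ for some $B$ with $\|B\|\le c$.

**Interpolation** [19, Chapter 5]. There are $K,h_0>0$, depending only on $p$, such that for $F\in\mathcal W^p$ and $0<h\le h_0$,

$$h^2\int_0^1\|F'\|^2\le\frac12\int_0^1\|F\|^2+Kh^{2p}\int_0^1\|F^{(p)}\|^2.\tag{A4}$$

Summing over coordinates extends this to Hilbert-valued $F$.

## Appendix B. Proof of Theorem 1

Put $J=\delta^{-2/a}$. By (5),

$$n\tau\delta^{4+4k}=J^k,\qquad J\le\delta^{-2}.\tag{A5}$$

By (C4) and Sobolev embedding, the functions $f(t,\cdot)$ are uniformly bounded and uniformly Lipschitz.

**Step 1: the pilot estimates.** Put $\varsigma=E\{1-r(t_2-t_1)\}/2\asymp1$ and

$$\tilde C=\hat C/\varsigma,\quad\lambda=\delta^2/\varsigma,\quad\mu=\delta^{2k}/\varsigma,\quad D_j=(C_j-\lambda)_+,\quad\tilde D_j=(\Pi_j\tilde C\Pi_j-\lambda)_+.$$

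Multiplying the $L_j$, or the bracket, by a positive factor of order one multiplies $T_S$ by a positive factor of order one. We may therefore take $L_j=(\tilde C+\mu)^{-1}\tilde D_j^{1/2}$.

Since $E\|\tilde C-C\|_{HS}^2\lesssim1/n=o(\mu^2)$, we have $\|\tilde C-C\|_{HS}\le\mu/2\le\lambda/2$ with probability tending to one. On this event,

$$\operatorname{rank}\tilde D_j\lesssim J,\quad\|\tilde D_j^{1/2}-D_j^{1/2}\|\le\sqrt\mu,\quad\tilde D_j\le\kappa^{-1}(C+\mu),\quad\tilde C+\mu\ge\tfrac12(C+\mu).$$

The last two bounds give $\|(C+\mu)^{1/2}L_j\|\le2\kappa^{-1/2}$. Hence $CL_j-\tilde D_j^{1/2}=(C-\tilde C-\mu)L_j$ has norm $\lesssim\sqrt\mu$.

Set $B_j=C^{1/2}L_j$. As $D_j\le\kappa^{-1}C$, we can write $D_j^{1/2}=C^{1/2}B_j^0$ with $\|B_j^0\|\le\kappa^{-1/2}$. We have shown that

$$\|B_j\|+\|B_j^0\|\lesssim1,\qquad\operatorname{rank}B_j\lesssim J,\qquad\|C^{1/2}(B_j-B_j^0)\|\lesssim\delta^k.\tag{A6}$$

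After whitening by $\pi C\pi^*$, the matrix $\pi\hat C\pi^*$ becomes $n_0^{-1}\sum\sigma_i^2z_iz_i^\top$. Here the $z_i$ are standard normal in $\mathbb R^{n_1}$ and $\sigma_i^2=\{1-r(t_{i2}-t_{i1})\}/2\le1$. Since $P(|t_2-t_1|\ge1/4)=9/16$, at least half of the $\sigma_i^2$ exceed a fixed positive constant with probability tending to one. The singular value bound then shows that all eigenvalues of the whitened matrix are of order one. Thus

$$[C^{1/2}\xi,C^{1/2}\xi']=\langle\xi,\Lambda\xi'\rangle,$$

where $\Lambda\ge0$ has $n_1$ nonzero eigenvalues, all of order $1/n$. We rescale the bracket so that $\operatorname{tr}\Lambda=1$. From now on we condition on a pilot sample with these properties.

**Step 2: a seminorm that measures the interaction.** Let $1-\rho\asymp\delta^2$. For a tuple $\mathbf A=(A_j)_{j\in S}$ of operators with norms $\lesssim1$, define

$$\mathsf D_{\mathbf A}=\Big(\bigotimes_{j\in S}A_j^*\Big)\nabla^k,\qquad\langle\phi,\psi\rangle_{\mathbf A,\rho}=\sum_{N\ge k}\rho^{N-k}E\langle\mathsf D_{\mathbf A}\phi_N,\mathsf D_{\mathbf A}\psi_N\rangle.$$

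By (A1), this is a continuous nonnegative form on $L^2(\gamma)$. Apply (A1) with $s=k-1$ to $A_j^*\nabla\phi$, and use $\sup_N\rho^{N-k}N^{k-1}\lesssim\delta^{2-2k}$. For each $j\in S$ this gives

$$\|\phi\|_{\mathbf A,\rho}\lesssim\delta^{1-k}\|A_j^*\nabla\phi\|_2.\tag{A7}$$

Let $\phi$ be bounded with Lipschitz constant $\lesssim1$. Replace $B_j$ by $B_j^0$ one index at a time. By (A7), (A2) and (A6),

$$\big|\,\|\phi\|_{\mathbf B,\rho}-\|\phi\|_{\mathbf B^0,\rho}\big|\lesssim\delta.\tag{A8}$$

If $\phi$ omits a covariate $j\in S$, then $(B_j^0)^*\nabla\phi=0$, because $C^{1/2}B_j^0$ maps into the $j$th factor. Write $\phi_t=f(t,Z+\cdot)$. By (4), (A7) and (A8),

$$\Upsilon_S=0\quad\Longrightarrow\quad\|\phi_t\|_{\mathbf B,\rho}\lesssim\delta\quad\text{for all }t\text{ and }Z.\tag{A9}$$

For the opposite direction, put $\upsilon(\phi)=\|\prod_{j\in S}(I-E_j)\phi(G^0+\dots+G^q)\|_2$. This seminorm is at most $\|\phi\|_2$. Let

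$$\psi(x)=E\phi\big(\sqrt\rho\,x+\sqrt{1-\rho}\,G\big)=\sum_N\rho^{N/2}\phi_N(x).$$

This function has Lipschitz constant $\lesssim1$ and is smooth along the range of $C^{1/2}$. Also,

$$\|\phi-\psi\|_2^2\le(1-\rho)\|\nabla\phi\|_2^2\lesssim\delta^2,\qquad\|\mathsf D_{\mathbf B^0}\psi\|_2\le\|\phi\|_{\mathbf B^0,\rho}.$$

For $j\in S$, split $G^j$ into independent Gaussian parts with covariances $\kappa D_j$ and $\kappa(C_j-D_j)\le\lambda I$. Let $E_j'$ integrate out the first part, and let $E''$ integrate out all the second parts. The Poincaré inequality gives $\|\psi-E''\psi\|_2\lesssim\delta$. Moreover,

$$\prod_{j\in S}(I-E_j)E''\psi=E''\prod_{j\in S}(I-E_j')\psi.$$

Applying the Poincaré inequality to each first part in turn bounds the norm of the right side by $\kappa^{k/2}\|\mathsf D_{\mathbf B^0}\psi\|_2$. Together with (A8), this proves

$$\upsilon(\phi)\lesssim\|\phi\|_{\mathbf B,\rho}+\delta.\tag{A10}$$

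**Step 3: an exact identity.** Condition on the visit times of a test subject with $I_i=1$ and of its partners. Put $G_l=G(t_l)$ and $\rho=r(t_2-t_1)$, so that $1-\rho\asymp\delta^2$. For linear combinations of the contrasts, define the scalar $[x,x']_0$ by $\operatorname{Cov}(x,x')=[x,x']_0C$.

Let $W^\circ$ and $T^\circ$ be the results of Algorithm 1 with $[\cdot,\cdot]_0$ in place of $[\cdot,\cdot]$. In this step, $U,V,\tilde U,\tilde V$ refer to that version. Direct calculation gives $[d,d]_0=(1-\rho)/2$ and

$$\omega:=\tfrac12\{[e,e]_0-[d,d]_0\}=\tfrac12\{1+\rho-r(t_3-t_1)-r(t_3-t_2)\}.$$

By (C2), $\omega\asymp1$ for large $n$. The midpoint $(G_1+G_2)/2$ has covariance $\omega C$ with $e$ and is independent of $d$. It follows that $U$ and $V$ are independent, and that

$$\operatorname{Cov}(U,G_1)=\operatorname{Cov}(U,G_2)=C,\qquad\operatorname{Cov}(V,G_2)=-\operatorname{Cov}(V,G_1)=C.$$

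The pair $(\tilde U,\tilde V)$ is an independent copy of $(U,V)$. We claim that, for $\phi,\psi\in L^4(\gamma)$,

$$E[\phi(G_1)\psi(G_2)W^\circ]=\langle\phi,\psi\rangle_{\mathbf B,\rho}.\tag{A11}$$

By continuity and density, it suffices to take $\phi=e^{\langle u,\cdot\rangle}$ and $\psi=e^{\langle u',\cdot\rangle}$. Tilting the law by $\phi(G_1)\psi(G_2)$ shifts $U$ by $C(u+u')$ and $V$ by $C(u'-u)$. The centered pair $(U+\mathrm i\tilde U,V+\mathrm i\tilde V)$ has a law invariant under multiplication by $e^{\mathrm i\theta}$. So the mean of a holomorphic polynomial in the shifted pair is its value at the shift. The left side of (A11) is therefore

$$E[\phi(G_1)\psi(G_2)]\prod_{j\in S}\langle L_j^*Cu,L_j^*Cu'\rangle=E\langle\mathsf D_{\mathbf B}\phi(G_1),\mathsf D_{\mathbf B}\psi(G_2)\rangle.$$

This equals the right side by (A1).

Each factor of $W^\circ$ is a centered Gaussian quadratic form with $L^2$ norm $\lesssim\delta^{-2}\|B_jB_j^*\|_{HS}\lesssim\delta^{-2}\sqrt J$. Hence, for every fixed $s$,

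$$\|W^\circ\|_s\lesssim\delta^{-2k}J^{k/2}.\tag{A12}$$

**Step 4: the statistic $T^\circ$.** By (C1), (A12) and (A5),

$$\operatorname{Var}T^\circ\lesssim(n\tau)^{-1}\delta^{-4k}J^k=\delta^4.$$

For the mean, condition also on $Z$ and the errors, expand $(y_2-y_1)^2$, and apply (A11). Constants have seminorm zero, so the two squared terms and the errors drop out. The condition on $t_3$ has probability $1/2$ for every $t_1$. Thus

$$ET^\circ=\frac1\tau\int_\tau^{2\tau}E_Z\int_0^{1-h}\langle\phi_t,\phi_{t+h}\rangle_{\mathbf B,r(h)}\,dt\,dh.$$

If $\Upsilon_S=0$, then (A9) gives $|ET^\circ|\lesssim\delta^2$.

In general, fix $h$ and $Z$, and omit the subscripts of the seminorm. By polarization and (A4),

$$\int_0^{1-h}\langle\phi_t,\phi_{t+h}\rangle dt\ge\frac12\int_0^1\|\phi_t\|^2dt-\frac{h^2}2\int_0^1\|\partial_t\phi_t\|^2dt\ge\frac14\int_0^1\|\phi_t\|^2dt-Kh^{2p}\int_0^1\|\partial_t^p\phi_t\|^2dt.$$

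The map $x\mapsto\partial_t^pf(\cdot,Z+x)$ is Lipschitz into $L^2[0,1]$. By (A7) and (A3), the last integral is $\lesssim\delta^{2-2k}$. Since $p\ge kH$, we have $h^{2p}\lesssim\delta^{2k}$. Now (A10) yields

$$ET^\circ\ge c\,\Upsilon_S^2-K\delta^2$$

for some constants $c,K>0$. Chebyshev's inequality proves the theorem for $T^\circ$.

**Step 5: the estimated bracket.** It remains to show that $T_S-T^\circ=O_P(\delta^2)$ uniformly. Condition on the times as in Step 3. Orthonormalize $d,e,\tilde d,\tilde d'$ for $[\cdot,\cdot]_0$, obtaining independent $g_1,\dots,g_4\sim\gamma$. Then

$$d=\sigma g_1,\qquad e=\beta g_1+\nu g_2,\qquad\sigma\asymp\delta,\quad|\beta|\le2,\quad\omega\le\nu\le2.$$

Let $\eta$ be the matrix $([g_b,g_{b'}])$ minus the identity. Then $\|\eta\|_s\lesssim\|\Lambda\|_{HS}\lesssim n^{-1/2}$. Taking $s=4$, we see that for any fixed $c_0>0$, all test subjects with $I_i=1$ have $|\eta|\le c_0$ with probability tending to one.

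For small $c_0$, each of $U,\tilde U,\delta V,\delta\tilde V$ is then a linear combination of $g_1,\dots,g_4$. Its coefficients are smooth functions of $\eta$, bounded together with their first two derivatives. Taylor's theorem gives

$$W=W^\circ+\eta\cdot\dot W+R,\qquad|R|\lesssim|\eta|^2\delta^{-2k}\prod_{j\in S}\sum_b\|L_j^*g_b\|^2.$$

The bound on $R$ has $L^2$ norm $\lesssim n^{-1}\delta^{-2k}J^k\le\delta^2$, so $R$ contributes $O_P(\delta^2)$ to $T_S$.

By the product rule, each term of $\dot W$ has one factor of size $\delta^{-2}J$ and $k-1$ factors of size $\delta^{-2}\sqrt J$. By (A5),

$$n^{-1/2}\|\dot W\|_s\lesssim\delta^2\sqrt{\tau J}\le\delta.\tag{A13}$$

The contribution of $\eta\cdot\dot W$ to $T_S$ thus has variance $\lesssim\delta^2/(n\tau)\le\delta^4$.

To bound its mean, let $\mathcal E$ be spanned by the ranges of the $B_j$ and the eigenvectors of $C$ with eigenvalue above $\delta^2$. Then $\dim\mathcal E\lesssim J$. Let $\mathcal G$ be generated by $Z$, the errors, and the projections onto $\mathcal E$ of the whitened versions of $G_1,G_2,G_3,g_3,g_4$. Then $\dot W$ is $\mathcal G$-measurable, and

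$$\|E(\eta\mid\mathcal G)\|_4\lesssim\sqrt J/n\le\delta n^{-1/2}.$$

Put $Y=(y_2-y_1)^2$. It is Lipschitz in $(G_1,G_2)$ with constant $\lesssim1+|\epsilon_1|+|\epsilon_2|$. Given $\mathcal G$, that pair has a covariance operator of norm at most $2\delta^2$. The Poincaré inequality gives $\|Y-E(Y\mid\mathcal G)\|_2\lesssim\delta$. Finally,

$$E[Y\eta\cdot\dot W]=E\big[\{Y-E(Y\mid\mathcal G)\}\,\eta\cdot\dot W\big]+E\big[Y\,E(\eta\mid\mathcal G)\cdot\dot W\big].$$

Both terms are $O(\delta^2)$ by Hölder's inequality and (A13). ∎

## Appendix C. Proof of Theorem 2

In this appendix and the next, take $S=\{1,\dots,k\}$. Let $\xi_{jl}(x)$ be the $l$th principal component score of covariate $j$, divided by $\sqrt{\lambda_l}$.

We use two priors that lie in the null and in the alternative with probability tending to one. The testing risk is at least one minus the total variation distance between the two marginal laws of the data, up to $o(1)$.

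In $\Theta_1$, a Hermite component with degree $N_j$ in covariate $j$ enters (3) with weight $\prod_{j\in S}\{1-(1-\kappa)^{N_j}\}$. This is at least $\kappa^k$ times its weight for $\kappa=1$. We may therefore take $\kappa=1$.

**The priors.** Let $J=\lceil\delta^{-2/a}\rceil$. Choose $2k$ disjoint groups of $J$ scores, all of index at most $2kJ$, labelled $(j,0)$ and $(j,1)$ for $j\le k$:

- group $(j,0)$ comes from covariate $j$;
- group $(1,1)$ comes from covariate 2;
- group $(j,1)$, $j\ge2$, comes from covariate 1.

If $\xi\in\mathbb R^J$ is the score vector of group $(j,\iota)$, put $u_{j\iota}(x)=\xi/\max(|\xi|,\sqrt J/2)$. This map has Lipschitz constant $\lesssim J^{-1/2}\delta^{-1}$. For $b\in\{0,1\}^k$, let $u_b=\bigotimes_ju_{jb_j}$, and call $b$ even or odd according to $\sum_jb_j$. The tensor $u_b$ involves all $k$ covariates only for $b=0$ and $b=(1,1,0,\dots,0)$. Both are even.

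Fix an integer $D>2\Gamma$. Let $z(x)$ consist of the first $D$ scores of covariate $q$, which is not in $S$. Partition $[0,1]^D$ into cubes $Q$ of side $1/\lceil1/\delta\rceil$, and put $\chi_Q(x)=\operatorname{dist}(z(x),Q^c)\le\delta$. Let $\mathsf G_{Q,b}$ be independent tensors with i.i.d. standard normal entries. For a small $c>0$, set

$$f(x)=c\sum_Q\chi_Q(x)\sum_b\sin\langle\mathsf G_{Q,b},u_b(x)\rangle.$$

The inner sum runs over odd $b$ under the null prior and over even $b$ under the alternative prior.

A net argument shows that each tensor has norm $\lesssim\sqrt J$ as a multilinear form, except with probability $e^{-J}$. There are polynomially many tensors. So, with probability tending to one, every sine term has Lipschitz constant $\lesssim\delta^{-1}$. At most one $\chi_Q$ is nonzero at any point, and hence (C4) holds for small $c$.

Under the null prior, $\Upsilon_S=0$. Under the alternative, the projection in (3) keeps exactly the two terms that involve all $k$ covariates, since they are odd in each covariate. These two terms are orthogonal, as a sign change of group $(1,0)$ shows. Thus

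$$\Upsilon_S^2\ge c^2\sum_QE\chi_Q^2\cdot E_x\sin^2\langle\mathsf G_{Q,0},u_0(x)\rangle.$$

Here $E\chi_Q^2\asymp\delta^{2+D}$. The last factors are i.i.d. in $[0,1]$, with mean bounded away from zero. Therefore $\Upsilon_S\gtrsim c\delta$ with probability tending to one.

**One cube.** With probability tending to one, all observed $u_{j\iota}$ are unit vectors and no cube contains observations from two subjects. The latter holds because $n^2\delta^D\to0$. Condition on such a design. Responses in different cubes are then independent under both priors.

Consider a cube containing $s\le m$ observations. Let $R_{j\iota}$ be the $s\times s$ Gram matrix of their vectors $u_{j\iota}$. Let $\Delta_j$ be the largest absolute entry of $R_{j1}-R_{j0}$. Relative to $N(0,I_s)$, the responses have density

$$\mathcal L(y)=E\prod_{i\le s}e^{y_i\vartheta_i-\vartheta_i^2/2},\qquad\vartheta_i=c\chi_i\sum_b\sin X_{b,i}.$$

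Here $\chi_i\le\delta$ is the value of $\chi_Q$ at observation $i$. The $X_b\sim N(0,R_b)$ are independent, and $R_b$ is the entrywise product of the $R_{jb_j}$.

For $v\in[0,1]^k$, replace each $R_{j1}$ by $(1-v_j)R_{j0}+v_jR_{j1}$. All matrices remain correlation matrices. Let $\Psi(v,y)$ be the resulting alternative density minus the null density. If $v_j=0$, changing $b_j$ preserves $R_b$ and reverses parity, so $\Psi=0$. Consequently,

$$\Psi(\mathbf 1,y)=\int_{[0,1]^k}\partial_{v_1}\cdots\partial_{v_k}\Psi(v,y)\,dv.$$

Only off-diagonal covariances vary. For a smooth $F$ with bounded derivatives, Gaussian interpolation gives

$$\partial_{v_j}EF(X)=\sum_b\sum_{i<i'}\partial_{v_j}(R_b)_{ii'}\,E\,\partial_{b,i}\partial_{b,i'}F(X).$$

After $k$ differentiations, every coefficient is bounded by $\prod_j\Delta_j$. Every term also differentiates at least two distinct factors $e^{y_i\vartheta_i-\vartheta_i^2/2}$, and each such factor gains $O(c\delta)$. Taking $c$ so small that $|\vartheta_i|\le1$, we obtain

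$$|\Psi(\mathbf 1,y)|\lesssim c^2\delta^2e^{2\sum|y_i|}\prod_j\Delta_j,\qquad\mathcal L(y)\gtrsim e^{-\sum|y_i|}.$$

The chi-square divergence for this cube, and hence its Kullback–Leibler divergence, is $\lesssim c^4\delta^4\prod_j\Delta_j^2$.

**Summing over cubes.** Consider two visits of one subject at lag $h>0$, and put $\rho=r(h)$. In any group, their score vectors satisfy $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\xi''$, with $\xi,\xi''$ independent standard normal. Their cosine $\hat\rho$ satisfies

$$E(\hat\rho-\rho)^2\lesssim(1-\rho)^2/J+e^{-c'J}.$$

For $\rho\le1/2$ this is the usual $O(1/J)$ bound. For $\rho>1/2$, the event $\hat\rho<0$ is exponentially unlikely, and outside it

$$|\hat\rho-\rho|\le2|\hat\rho^2-\rho^2|=2(1-\rho^2)\Big|1-\frac{|\xi''_\perp|^2}{|\xi'|^2}\Big|,$$

where $\xi''_\perp$ is the part of $\xi''$ orthogonal to $\xi$. The last factor has second moment $O(1/J)$.

Given the times and covariate $q$, the $\Delta_j$ are independent. So, up to exponentially small terms, $E\prod_j\Delta_j^2\lesssim(h^{4H}/J)^k$, where $h$ is the largest lag in the cube. Two visits at lag $h$ share a cube with probability $\lesssim\min\{1,(\tau/h)^{HD}\}$. Since $HD>4Hk+1$, the expected total divergence on the designs considered is at most a constant times

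$$nc^4\delta^4J^{-k}\int_0^1h^{4Hk}\min\{1,(\tau/h)^{HD}\}\,dh+o(1)\lesssim c^4\,n\tau\delta^{4+4k}J^{-k}+o(1)\le c^4+o(1).$$

By Pinsker's inequality, the total variation distance is $O(c^2)+o(1)$. Taking $c$ small completes the proof. ∎

## Appendix D. Proof of Theorem 3

Part (i) rests on an algebraic fact. If the midpoint of two evaluation points is hidden, additive functions can imitate an interaction up to any order of moments. Call a polynomial in $w=(w_1,w_2)$ additive if it has the form $F_1(w_1)+F_2(w_2)$.

**Lemma A1.** *For every integer $P\ge1$ there are finitely supported probability laws $\nu_0,\nu_1$ on polynomials with the following properties.*

*(a) $\nu_0$ is carried by additive polynomials.*

*(b) $\nu_1$ is carried by additive polynomials and $\pm w_1w_2$, and gives the latter positive mass.*

*(c) For every $v\ge0$ and $d\in\mathbb R^2$, if $\zeta\sim N(0,vI_2)$ is independent of $F$, then the moments of $(F(\zeta-d),F(\zeta+d))$ up to order $P$ are the same under $\nu_0$ and $\nu_1$.*

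**Proof.** For indeterminates $\alpha,\beta$, put $\ell_F=\alpha F(\zeta-d)+\beta F(\zeta+d)$ and $s=\alpha+\beta=\ell_1$. Let $\mathcal V_N$ be the span of the polynomials $E_\zeta[\ell_{F_1}\cdots\ell_{F_N}]$ in $(\alpha,\beta,d,v)$, with all $F_i$ additive. We first show that

$$E_\zeta\,\ell_{w_1w_2}^N\in\mathcal V_N\qquad\text{for even }N\ge2.\tag{A14}$$

It is enough to treat $R=E_\zeta[\ell_{w_1w_2}^N-s^{N-2}\ell_{w_1^N}\ell_{w_2^N}]$. Changing the sign of $(\zeta_j,d_j)$ shows that $R$ is even in each $d_j$. Exchanging $\alpha$ and $\beta$ amounts to replacing $d$ by $-d$, so $R$ is symmetric in $(\alpha,\beta)$. Moreover,

$$\ell_F=\tfrac s2\{F(\zeta+d)+F(\zeta-d)\}+\tfrac{\beta-\alpha}2\{F(\zeta+d)-F(\zeta-d)\},$$

and the last bracket vanishes at $d=0$. Finally, $(\beta-\alpha)^2=s^2-4\alpha\beta$, and $R=0$ when $\alpha=0$. It follows that $R$ is a linear combination of the monomials

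$$s^{N-2i}(\alpha\beta)^i\,d_1^{2i_1}d_2^{2i_2}v^l,\qquad1\le i\le N/2,\quad i_1+i_2\ge i.\tag{A15}$$

For $i'\ge1$, the expression $d_j^{2i'}\zeta_j^{2l}$ is a symmetric polynomial in $(\zeta_j-d_j,\zeta_j+d_j)$ that vanishes on the diagonal. Write it as $\sum_\iota c_\iota\phi_\iota\otimes\phi_\iota$, with univariate polynomials $\phi_\iota$. Then

$$2\alpha\beta\,d_j^{2i'}\zeta_j^{2l}=\sum_\iota c_\iota\,\ell^2_{\phi_\iota(w_j)}.\tag{A16}$$

Also, $E\zeta_j^{2l}$ is a positive multiple of $v^l$. There are three cases.

- If $i\ge2$ or $i_1i_2=0$, distribute the powers of $d_1^2$ and $d_2^2$ among $i$ factors of the form (A16), and put $\zeta_j^{2l}$ in one of them. This places (A15) in $\mathcal V_N$.
- If $i=1$, $i_1,i_2\ge1$ and $N\ge4$, then $E_\zeta[s^{N-3}\alpha\beta\,d_1^{2i_1}\zeta_1^{2l}\,\ell_{w_2^{2i_2}}]$ belongs to $\mathcal V_N$. It is a positive multiple of (A15) plus monomials of the same type with smaller $i_2$. Induction on $i_2$ applies.
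- If $N=2$, direct calculation gives $R=-4\alpha\beta v(d_1^2+d_2^2)$, so only the first case occurs.

This proves (A14).

By polarization, $E_\zeta\ell_{w_1w_2}^N=\int E_\zeta\ell_F^N\,d\mu_N(F)$ for a finitely supported signed measure $\mu_N$ on additive polynomials. Replace $\mu_N$ by a linear combination of its images under $F\mapsto iF$, $i=0,\dots,P$. Since the Vandermonde matrix is invertible, we can preserve its moment of order $N$ and make its other moments of orders $0,\dots,P$ vanish.

Let $\mu=\mu^+-\mu^-$ be the unit mass at $F=0$ plus the sum of these measures over even $N$ with $2\le N\le P$. Up to order $P$, it has the same moments as the uniform law $\nu_*$ on $\{\pm w_1w_2\}$. The measures $\mu^+$ and $\nu_*+\mu^-$ have equal total mass. Normalizing them gives $\nu_0$ and $\nu_1$. ∎

**Proof of (i).** Choose an integer $P>1/c$ and put $\varepsilon=n^{-1/P}$. For each label $b=1,\dots,n^3$, independently draw $z_b\sim N(0,n^4I_2)$ and a polynomial $F_b$. The law of $F_b$ is $\nu_0$ under the null prior and $\nu_1$ under the alternative prior.

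Let $Z_b$ have scores $\xi_{j1}=z_{bj}$ and $\xi_{j2}=bn$ for $j=1,2$, and all other scores zero. The baseline law is uniform on the points $Z_b$. With $\chi(u)=\min\{1,(2\log n-|u|)_+\}$, put

$$w_{jb}=\xi_{j1}(x)-z_{bj},\qquad\chi_{jb}=\chi(w_{jb})\,\chi(\xi_{j2}(x)-bn).$$

If $F_b=F_1+F_2$ is additive, set $\bar F_b=\chi_{1b}F_1(w_{1b})+\chi_{2b}F_2(w_{2b})$. If $F_b=\pm w_1w_2$, set $\bar F_b=\pm\chi_{1b}\chi_{2b}w_{1b}w_{2b}$. Define

$$f(x)=\varepsilon\,g(x)\sum_b\bar F_b(x),\qquad g(x)=\prod_{j=3}^k\sin\xi_{j1}(x).$$

For fixed $j$, the $\chi_{jb}$ have disjoint supports. The supremum and the Lipschitz constant of $f$ are therefore at most $\varepsilon$ times a power of $\log n$, and (C4) holds for large $n$.

Under the null prior, $\Upsilon_S=0$. Under the alternative, with probability tending to one, at least a fixed positive fraction of the labels have $F_b=\pm w_1w_2$. For these labels, $f(Z_b+G)$ is within $o(\varepsilon)$ in $L^2$ of $\pm\varepsilon g(G)\xi_{11}(G)\xi_{21}(G)$. Hence $\Upsilon_S\gtrsim\varepsilon\gg n^{-c}$.

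With probability tending to one, the $n$ subjects have distinct labels, and the cutoffs of each subject's own label equal one at both visits. Up to $o(1)$ in total variation, we may thus give each subject an independent pair $(z,F)$ and ignore the cutoffs.

Write the values of $(\xi_{11}(G),\xi_{21}(G))$ at the two visits as $\zeta-d$ and $\zeta+d$. Given the times, $\zeta\sim N(0,vI_2)$ with $v=\{1+r(t_2-t_1)\}/2$. It is independent of $d$ and of all other scores, and it enters the covariates only through $z+\zeta$. The laws of $(\zeta,z+\zeta)$ and $(\zeta,z)$ differ by $O(n^{-2})$ in total variation. At a further total cost of $O(1/n)$, we may therefore take $\zeta$ independent of the covariates, given the times.

Given the design, a subject's two responses now follow a mixture of the laws $N(\varepsilon\vartheta,I_2)$, where

$$\vartheta=\big(g(x(t_1))F(\zeta-d),\ g(x(t_2))F(\zeta+d)\big).$$

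By Lemma A1, the conditional moments of $\vartheta$ agree up to order $P$ under the two priors. The Taylor expansion of the shifted normal density to order $P$ has a remainder with $L^1$ norm $\lesssim\varepsilon^{P+1}|\vartheta|^{P+1}$. Since $E|\vartheta|^{P+1}\lesssim1$, the total variation distance for all subjects is $\lesssim n\varepsilon^{P+1}+o(1)=\varepsilon+o(1)\to0$. ∎

**Proof of (ii) and (iii).** Let $J=\lceil3\log_2n\rceil$. Let $o(x)$ be the sign pattern of $\xi_{12}(x),\dots,\xi_{1,J+1}(x)$, and let $\chi(x)$ be the minimum of 1 and the absolute values of these scores. Then $E\chi^2\gtrsim J^{-2}$.

Give each sign pattern an independent phase $\theta_o$, uniform on $[0,2\pi]$. With $\varepsilon=c'\sqrt{\lambda_{J+1}}$, set

$$f_0=\varepsilon\chi\cos\theta_{o},\qquad f_1=\varepsilon\chi\cos\Big(\theta_{o}+\sum_{j\le k}\xi_{j1}\Big).$$

Both satisfy (C4) for small $c'$, because $\chi$ vanishes wherever the pattern changes. The function $f_0$ depends only on covariate 1, so it lies in the null.

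The part of $f_1$ that is odd in every $\xi_{j1}$, $j\le k$, is $\varepsilon\chi\cos(\theta_o+k\pi/2)\prod_j\sin\xi_{j1}$. Its norm is a lower bound for $\Upsilon_S$. By the law of large numbers over patterns, $\Upsilon_S\gtrsim\varepsilon/J\asymp(\log n)^{-1-a/2}$ with probability tending to one.

If $m=1$, all observed patterns are distinct with probability at least $1-n^22^{-J}\to1$. On that event, the two priors give the same conditional law of the responses. This proves (ii).

For any fixed $m$, at most $nm$ of the $2^J$ patterns are observed. On each unobserved pattern, the posterior variance of $f_1(x)$ is $\varepsilon^2\chi(x)^2/2$. The Bayes risk is therefore $\gtrsim\varepsilon^2J^{-2}$, which proves (iii). ∎
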